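\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Complete Solution to a Tropical Extremal Problem\\ with Variables on Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The minimization of $\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r$ over an idempotent semifield is examined under one-sided linear constraints, when each variable is either continuous or confined to its own grid, such as the multiples of a given step. For nested grids, the minimum and all minimizers are obtained explicitly in $O(n^{5})$ operations, whatever the steps. The known closed-form solutions are the case in which all variables are continuous. For rational max-plus data, the problem is shown to remain solvable in polynomial time when each grid is incomparable with at most one other, and to be NP-hard for both patterns of three grids that violate this condition. In particular, any two steps can be handled in polynomial time, whereas three steps make the problem NP-hard.
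\end{abstract}

\section{Introduction}

Many minimax problems of scheduling and location become, in tropical (idempotent) algebra, problems of minimizing a nonlinear functional on a finite-dimensional semimodule \cite{Baccelli,Butkovic}. A basic example is the functional $\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$. Krivulin proposed a closed-form description of its minimizers in \cite{K12}, corrected the value of the minimum in \cite{K15}, and added one-sided linear constraints in \cite{K17}. Under two-sided constraints, Parsons, Sergeev and Wang \cite{PSW} find one minimizer by iterative methods.

These solutions let each variable range over the whole semifield. In a schedule, however, one activity may start at any moment, another only on the hour, and a third only once a week. Integer solutions of tropical systems and linear programs are studied in \cite{BM13,BM14}, and mixed-integer difference inequalities in \cite{LS}. When the variables have different steps, even feasibility is NP-hard \cite{Lagarias,DJK,SDBM}. It can be decided in pseudo-polynomial time \cite{HN}, and in polynomial time if each step divides the next \cite{DJK,SDBM}.

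In this paper, we solve the problem of \cite{K12,K15,K17} with each variable confined to a grid. Theorem~\ref{T-main} gives the minimum and all minimizers for nested grids over a general semifield. It contains the solution in \cite{K17} and takes the same order of operations as the scheme described there. Theorem~\ref{T-dichotomy} determines, assuming $\mathrm{P}\ne\mathrm{NP}$, exactly which patterns of inclusion among the grids admit a polynomial-time solution. To our knowledge, its algorithm for two arbitrary steps and its hardness result for three steps are new even for the feasibility question.

Section~2 fixes the notation and proves two lemmas. Section~3 recalls the known solutions. The problem on nested grids is solved in Section~4, and arbitrary grids are treated in Section~5.

\section{Basic Definitions and Results}

We use the notation of \cite{K12}. The standard facts quoted below can be found in \cite{Baccelli,Butkovic,K15}.

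\subsection{Idempotent Semifield and Grids}

Let $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ be a commutative idempotent semifield that is linearly ordered and has roots of all degrees. We write $\mathbb{X}_{+}=\mathbb{X}\setminus\{\mathbb{0}\}$ and drop the sign $\otimes$. The main example is $\mathbb{R}_{\max,+}=\langle\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+\rangle$.

A \emph{grid with step} $d>\mathbb{1}$ is a subgroup $G$ of $\mathbb{X}_{+}$ that contains $d$ and has exactly one element in each interval $a\leq x<ad$, where $a\in\mathbb{X}_{+}$. We also count $\mathbb{X}_{+}$ as a grid, with step $\mathbb{1}$. The grids of $\mathbb{R}_{\max,+}$ are $\mathbb{R}$ and the sets $d\mathbb{Z}$ of ordinary multiples of a number $d>0$.

Denote by $\lceil a\rceil$ the least element of $G$ that is not less than $a$, and put $\lceil\mathbb{0}\rceil=\mathbb{0}$. This rounding is monotone and satisfies
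\begin{equation}\label{E-round}
a\leq\lceil a\rceil\leq ad,
\qquad
\lceil za\rceil=z\lceil a\rceil\quad(z\in G\cup\{\mathbb{0}\}).
\end{equation}
Moreover,
\begin{equation}\label{E-swap}
a\lceil b\rceil\leq\mathbb{1}
\quad\Longleftrightarrow\quad
\lceil a\rceil b\leq\mathbb{1},
\end{equation}
since each side is equivalent to $\lceil a\rceil\lceil b\rceil\leq\mathbb{1}$.

Given grids $G_{1},\ldots,G_{n}$ with steps $d_{1},\ldots,d_{n}$, we put $\bm{G}=G_{1}\times\cdots\times G_{n}$ and write $\lceil a\rceil_{i}$ for rounding to $G_{i}$. A row or column vector is rounded by rounding its $i$th component to $G_{i}$. The grids are \emph{nested} if $G_{1}\supseteq\cdots\supseteq G_{n}$.

\subsection{Matrix Algebra}

A vector is regular if all its components are nonzero. For a column $\bm{x}$, the row $\bm{x}^{-}$ has components $x_{i}^{-1}$ where $x_{i}\ne\mathbb{0}$, and $\mathbb{0}$ elsewhere. For a matrix $C=(c_{ij})$ of order $n$, the trace, spectral radius and star are
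$$
\tr C=\bigoplus_{i=1}^{n}c_{ii},
\qquad
\rho(C)=\bigoplus_{m=1}^{n}(\tr C^{m})^{1/m},
\qquad
C^{\ast}=I\oplus C\oplus\cdots\oplus C^{n-1}.
$$

If $\rho(C)\leq\mathbb{1}$, then $CC^{\ast}\leq C^{\ast}$. If $C\bm{x}\leq\bm{x}$, then $C^{\ast}\bm{x}=\bm{x}$. For regular $\bm{x}$, the inequalities $\bm{x}^{-}C\bm{x}\leq\theta$ and $C\bm{x}\leq\theta\bm{x}$ are equivalent and imply $\rho(C)\leq\theta$.

The first lemma is a variant of the extremal property of the spectral radius \cite{K15,K17}, in which some components are held fixed.

\begin{lemma}\label{L-fixed}
Let $A$ and $B$ be matrices of order $n$ with $\lambda=\rho(AB^{\ast})\ne\mathbb{0}$, and let $W_{m}=B^{\ast}(AB^{\ast})^{m}$. For a regular vector $\bm{x}$ with $B\bm{x}\leq\bm{x}$ and a set of indices $J$, put
$$
\theta=\lambda\oplus\bigoplus_{m=1}^{n-1}\bigoplus_{i,j\in J}\bigl(x_{i}^{-1}(W_{m})_{ij}x_{j}\bigr)^{1/m}.
$$
Then $\theta\leq\bm{x}^{-}A\bm{x}$, and there is a regular vector $\bm{y}$ such that $B\bm{y}\leq\bm{y}$, $\bm{y}^{-}A\bm{y}\leq\theta$, and $y_{j}=x_{j}$ for all $j\in J$.
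\end{lemma}
\begin{proof}
Let $\varphi=\bm{x}^{-}A\bm{x}$. Since $B^{\ast}\bm{x}=\bm{x}$, we have $AB^{\ast}\bm{x}\leq\varphi\bm{x}$ and $W_{m}\bm{x}\leq\varphi^{m}\bm{x}$. Hence $\theta\leq\varphi$.

Consider the matrix
$$
M=B^{\ast}(\theta^{-1}AB^{\ast})^{\ast}=\bigoplus_{m=0}^{n-1}\theta^{-m}W_{m}\geq I.
$$
From $\rho(B)\leq\mathbb{1}$ and $\theta\geq\lambda$ we get $BM\leq M$ and $\theta^{-1}AM\leq M$. The choice of $\theta$ gives $M_{ij}x_{j}\leq x_{i}$ for $i,j\in J$.

Put $u_{j}=x_{j}$ for $j\in J$, and $u_{j}=(\bm{x}^{-}M)_{j}^{-1}$ otherwise. Then $M_{ij}u_{j}\leq x_{i}$ for all $i\in J$ and all $j$, and so $\bm{y}=M\bm{u}$ has the required properties.
\end{proof}

With $J=\emptyset$, the lemma shows that $\lambda$ is the minimum of $\bm{x}^{-}A\bm{x}$ over the regular solutions of $B\bm{x}\leq\bm{x}$, when there are any.

\subsection{Linear Inequalities on Nested Grids}

Suppose the grids are nested. With a matrix $C$ we associate the matrix $[C]=(\bar{c}_{ij})$, defined in order of increasing $\min(i,j)$ by
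\begin{equation}\label{E-bar}
\bar{c}_{ij}=\Bigl\lceil c_{ij}\oplus\bigoplus_{k<\min(i,j)}\bar{c}_{ik}\bar{c}_{kj}\Bigr\rceil_{\min(i,j)}.
\end{equation}
Its calculation takes $O(n^{3})$ operations. Without rounding, this is Gaussian elimination in the form due to Carr\'e \cite{Carre}. The tightening of difference inequalities by rounding is used in \cite{BM13} for one grid and in \cite{SDBM} for several. Together, the two devices give a formula for all solutions.

\begin{lemma}\label{L-nested}
The inequalities $C\bm{x}\leq\bm{x}$ and $[C]\bm{x}\leq\bm{x}$ have the same solutions in $\bm{G}$. Let $L$ and $U$ be the strictly lower and strictly upper triangular parts of $[C]$.
\begin{enumerate}
\item If $\tr[C]\leq\mathbb{1}$, then for every regular $\bm{u}$, the vector $\bm{x}=U^{\ast}\lceil L^{\ast}\bm{u}\rceil$ is the least solution in $\bm{G}$ such that $\bm{x}\geq\bm{u}$.
\item If $\tr[C]>\mathbb{1}$, then there is no solution in $\bm{G}$.
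\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bm{y}\in\bm{G}$ and $C\bm{y}\leq\bm{y}$. Since $y_{i}y_{j}^{-1}\in G_{\min(i,j)}$, induction in \eqref{E-bar} gives $\bar{c}_{ij}\leq y_{i}y_{j}^{-1}$. Together with $C\leq[C]$, this proves the opening claim and statement~2.

Now let $\tr[C]\leq\mathbb{1}$, and put $\bm{w}=L^{\ast}\bm{u}$, $\bm{v}=\lceil\bm{w}\rceil$ and $\bm{x}=U^{\ast}\bm{v}$. Then $\bm{x}\geq\bm{v}\geq\bm{u}$, $L\bm{w}\leq\bm{w}$, and
$$
x_{k}=v_{k}\oplus\bigoplus_{j>k}\bar{c}_{kj}x_{j}.
$$
Downward induction on $k$ shows that $x_{k}\in G_{k}$. For $i>k$, it follows from \eqref{E-round} and $G_{i}\subseteq G_{k}$ that
$$
\bar{c}_{ik}v_{k}=\lceil\bar{c}_{ik}w_{k}\rceil_{k}\leq\lceil w_{i}\rceil_{k}\leq v_{i}.
$$

We verify $\bar{c}_{ik}x_{k}\leq x_{i}$ by downward induction on $\min(i,k)$. For $i<k$, it follows from the expression for $x_{i}$, and for $i=k$, from the trace condition. For $i>k$, we have
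$$
\bar{c}_{ik}x_{k}
=\bar{c}_{ik}v_{k}\oplus\bigoplus_{j>k}\bar{c}_{ik}\bar{c}_{kj}x_{j}
\leq v_{i}\oplus\bigoplus_{j>k}\bar{c}_{ij}x_{j}
\leq x_{i}.
$$

Finally, any solution $\bm{y}\geq\bm{u}$ in $\bm{G}$ satisfies $L^{\ast}\bm{y}=\lceil\bm{y}\rceil=U^{\ast}\bm{y}=\bm{y}$. Hence $\bm{x}\leq\bm{y}$ by monotonicity.
\end{proof}

\section{Tropical Extremal Problems}

The main theorem of \cite{K12} concerns the problem
\begin{equation}\label{P-source}
\min_{\bm{x}\in\mathbb{X}_{+}^{n}}(\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}).
\end{equation}
The value $\rho(A)\oplus(\bm{q}^{-}\bm{p})^{1/2}$ stated there is in general only a lower bound. As shown in \cite{K15} for $\rho(A)\ne\mathbb{0}$ and regular $\bm{q}$, the minimum is
$$
\mu=\rho(A)\oplus\bigoplus_{m=0}^{n-1}(\bm{q}^{-}A^{m}\bm{p})^{1/(m+2)}.
$$

The most general closed-form solution that we know for this objective function is \cite[Theorem~7]{K17}. It deals with the problem
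\begin{equation}\label{P-continuous}
\begin{gathered}
\min\ (\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r),
\\
B\bm{x}\oplus\bm{g}\leq\bm{x},\qquad\bm{x}\leq\bm{h}.
\end{gathered}
\end{equation}
The minimum $\mu$ is found with $O(n^{2})$ matrix products, and thus $O(n^{5})$ operations. With $C=\mu^{-1}A\oplus B$, all regular minimizers are
\begin{equation}\label{E-known}
\bm{x}=C^{\ast}\bm{u},
\qquad
\mu^{-1}\bm{p}\oplus\bm{g}\leq\bm{u}\leq((\mu^{-1}\bm{q}^{-}\oplus\bm{h}^{-})C^{\ast})^{-}.
\end{equation}

For variables on several grids, the closest results concern the system
$$
x_{i}\geq c_{ij}+x_{j},\qquad x_{i}\in d_{i}\mathbb{Z},
$$
written in ordinary notation. Pitchanathan, Cohen, Zinenko and Grosser \cite{SDBM} decide its feasibility in polynomial time for nested grids. Deppert, Jansen and Klein \cite{DJK} had treated the nested case in which all inequalities share one variable. Neither work considers the objective function of \eqref{P-source}.

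\section{An Extremal Problem on Grids}

Given matrices $A,B\in\mathbb{X}^{n\times n}$, vectors $\bm{p},\bm{q},\bm{g},\bm{h}\in\mathbb{X}^{n}$, a scalar $r$ and grids $G_{1},\ldots,G_{n}$, we study the problem
\begin{equation}\label{P-grid}
\begin{gathered}
\min\ (\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\oplus r),
\\
B\bm{x}\oplus\bm{g}\leq\bm{x},\qquad\bm{h}^{-}\bm{x}\leq\mathbb{1},\qquad\bm{x}\in\bm{G}.
\end{gathered}
\end{equation}
The second constraint means that $x_{i}\leq h_{i}$ whenever $h_{i}\ne\mathbb{0}$. We put
$$
\widehat{A}=\begin{pmatrix}A&\bm{p}\\ \bm{q}^{-}&r\end{pmatrix},
\qquad
\widehat{B}=\begin{pmatrix}B&\bm{g}\\ \bm{h}^{-}&\mathbb{0}\end{pmatrix},
$$
and assume throughout that $\rho(\widehat{A})\ne\mathbb{0}$. This follows from the assumption $\rho(A)\oplus(\bm{q}^{-}\bm{p})^{1/2}\oplus r\ne\mathbb{0}$ made in \cite{K17}.

Let $G_{n+1}$ be a grid contained in all the others. Problem \eqref{P-grid} is the restriction to $x_{n+1}=\mathbb{1}$ of the problem
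\begin{equation}\label{P-hom}
\min\ \bm{x}^{-}\widehat{A}\bm{x},
\qquad
\widehat{B}\bm{x}\leq\bm{x},\qquad\bm{x}\in\bm{G}\times G_{n+1}.
\end{equation}
Multiplication by $x_{n+1}^{-1}$ preserves both feasibility and the objective value in \eqref{P-hom}. The two problems therefore have the same set of objective values.

\subsection{The Main Result}

Let the grids be nested and put $G_{n+1}=G_{n}$. We write $[C]_{k}$ for the matrix \eqref{E-bar} calculated with $G_{1},\ldots,G_{k-1}$ replaced by $\mathbb{X}_{+}$. As in \cite{K15,K17}, the objective value is treated as a parameter of a linear inequality. We impose the grids one at a time, beginning with the coarsest, and show that each of them moves the minimum by at most one of its own steps.

\begin{theorem}\label{T-main}
Suppose the grids are nested, and let $E=[\widehat{B}]$. Problem \eqref{P-grid} is feasible if and only if $\tr E\leq\mathbb{1}$. In this case, define
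$$
\mu_{n+1}=\rho(\widehat{A}E^{\ast}),
\qquad
\mu_{k}=\min_{\theta\in\Theta_{k}}\theta\bigl(\mathbb{1}\oplus\tr[\theta^{-1}\widehat{A}\oplus E]_{k}\bigr),
\quad k=n,\ldots,1,
$$
where $\Theta_{k}$ consists of $\mu_{k+1}$ and the elements
$$
\bigl(w\lceil w^{-1}\mu_{k+1}^{m}\rceil_{k}\,d_{k}^{t}\bigr)^{1/m},
\qquad m=1,\ldots,n,\quad t=0,\ldots,m,
$$
with $w$ running over the nonzero entries of $W_{m}=E^{\ast}(\widehat{A}E^{\ast})^{m}$. Put $\mu=\mu_{1}$, and let $L$ and $U$ be the strictly lower and strictly upper triangular parts of $[\mu^{-1}A\oplus B]$.

Then the minimum in \eqref{P-grid} equals $\mu$, and the minimizers are exactly the vectors
$$
\bm{x}=U^{\ast}\lceil L^{\ast}\bm{u}\rceil,
$$
where $\bm{u}$ is any regular vector such that
\begin{equation}\label{E-u}
\mu^{-1}\bm{p}\oplus\bm{g}\leq\bm{u},
\qquad
\lceil(\mu^{-1}\bm{q}^{-}\oplus\bm{h}^{-})U^{\ast}\rceil L^{\ast}\bm{u}\leq\mathbb{1}.
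\end{equation}
This description is obtained in $O(n^{5})$ semifield operations, comparisons, root extractions and roundings.
\end{theorem}
\begin{proof}
The feasibility criterion is Lemma~\ref{L-nested} applied to \eqref{P-hom}. Assume that it holds. For $k=1,\ldots,n+1$, let $S_{k}$ be the set of regular vectors $\bm{x}$ of order $n+1$ such that $E\bm{x}\leq\bm{x}$ and $x_{i}\in G_{i}$ for all $i\geq k$. By the same lemma, $S_{1}$ is the feasible set of \eqref{P-hom}.

We show by downward induction that $f(\bm{x})=\bm{x}^{-}\widehat{A}\bm{x}$ has minimum $\mu_{k}$ on $S_{k}$. For $k=n+1$, this is Lemma~\ref{L-fixed} with $J=\emptyset$, since a minimizer can be scaled to have $x_{n+1}=\mathbb{1}$.

Let $k\leq n$. Call $\theta\ne\mathbb{0}$ \emph{attainable} if $f(\bm{y})\leq\theta$ for some $\bm{y}\in S_{k}$. Every attainable $\theta$ is at least $\mu_{k+1}$, because $S_{k}\subseteq S_{k+1}$. By Lemma~\ref{L-nested}, $\theta$ is attainable if and only if
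$$
\tau(\theta)=\tr[\theta^{-1}\widehat{A}\oplus E]_{k}\leq\mathbb{1}.
$$

First we check that $d_{k}\mu_{k+1}$ is attainable. Take a minimizer $\bm{x}$ on $S_{k+1}$, and let $\bm{x}'$ be obtained from it by rounding $x_{k}$ to $G_{k}$. The entries of $E$ are already rounded and satisfy $e_{il}e_{lj}\leq e_{ij}$ for $l<\min(i,j)$, and so $[E]_{k}=E$. The strictly triangular parts $L_{E}$ and $U_{E}$ of $E$ satisfy $L_{E}^{\ast}\bm{x}=U_{E}^{\ast}\bm{x}=\bm{x}$. Lemma~\ref{L-nested} with $\bm{u}=\bm{x}$ thus shows that $\bm{y}=U_{E}^{\ast}\bm{x}'$ belongs to $S_{k}$. Since $\bm{x}\leq\bm{y}\leq d_{k}\bm{x}$, we get $f(\bm{y})\leq d_{k}\mu_{k+1}$.

Next, take any $\bm{y}\in S_{k}$ with $f(\bm{y})\leq d_{k}\mu_{k+1}$. Lemma~\ref{L-fixed} with $J=\{k,\ldots,n+1\}$ yields an attainable $\theta\leq f(\bm{y})$. We claim that $\theta\in\Theta_{k}$. If $\theta=\mu_{n+1}$, then $\theta=\mu_{k+1}$, because $\mu_{n+1}\leq\mu_{k+1}\leq\theta$. Otherwise, $\theta^{m}=wz$ for some $m\leq n$, a nonzero entry $w$ of $W_{m}$, and an element $z=y_{i}^{-1}y_{j}$ of $G_{k}$. The bounds on $\theta$ give
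$$
w^{-1}\mu_{k+1}^{m}\leq z\leq w^{-1}\mu_{k+1}^{m}d_{k}^{m}.
$$
Hence $z=\lceil w^{-1}\mu_{k+1}^{m}\rceil_{k}d_{k}^{t}$ for some $t$ with $0\leq t\leq m$, as claimed.

It follows that $f$ has a minimum on $S_{k}$. This minimum is the least attainable element of $\Theta_{k}$, and does not exceed $d_{k}\mu_{k+1}$. For attainable $\theta$, we have $\theta(\mathbb{1}\oplus\tau(\theta))=\theta$. To identify the minimum with $\mu_{k}$, it remains to show that $\theta\tau(\theta)\geq d_{k}\mu_{k+1}$ for every other $\theta\in\Theta_{k}$.

Such a $\theta$ is at least $\mu_{k+1}$, and so $\tr[\theta^{-1}\widehat{A}\oplus E]_{k+1}\leq\mathbb{1}$. The first $k-1$ diagonal entries of $[\,\cdot\,]_{k}$ and $[\,\cdot\,]_{k+1}$ coincide. Therefore, $\tau(\theta)>\mathbb{1}$ is a diagonal entry with index at least $k$. It belongs to $G_{k}$, whence $\tau(\theta)\geq d_{k}$. This completes the induction.

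We now describe the minimizers. Since $r\leq\mu$, they are the vectors $\bm{x}\in\bm{G}$ such that
$$
(\mu^{-1}A\oplus B)\bm{x}\leq\bm{x},
\qquad
\mu^{-1}\bm{p}\oplus\bm{g}\leq\bm{x},
\qquad
(\mu^{-1}\bm{q}^{-}\oplus\bm{h}^{-})\bm{x}\leq\mathbb{1}.
$$
Minimizers exist, so the first statement of Lemma~\ref{L-nested} applies. The solutions of the first two inequalities are thus the vectors $U^{\ast}\lceil L^{\ast}\bm{u}\rceil$ with regular $\bm{u}\geq\mu^{-1}\bm{p}\oplus\bm{g}$, a given solution $\bm{x}$ being obtained from $\bm{u}=\bm{x}$. Substitution into the third inequality and termwise use of \eqref{E-swap} give the second condition in \eqref{E-u}.

Finally, the matrices $W_{m}$ and the value $\mu_{n+1}$ take $O(n^{4})$ operations. Each set $\Theta_{k}$ has $O(n^{4})$ elements. Attainability is monotone in $\theta$, so repeated selection of medians finds the least attainable element with $O(n^{4})$ comparisons and $O(\log n)$ evaluations of $\tau$, each of cost $O(n^{3})$. The total over all $k$ is $O(n^{5})$.
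\end{proof}

\subsection{Particular Cases and an Example}

If $\bm{q}$ or $\bm{h}$ is regular, then \eqref{E-u} is the double inequality
$$
\mu^{-1}\bm{p}\oplus\bm{g}\leq\bm{u}\leq\bigl(\lceil(\mu^{-1}\bm{q}^{-}\oplus\bm{h}^{-})U^{\ast}\rceil L^{\ast}\bigr)^{-}.
$$
When all grids equal $\mathbb{X}_{+}$, the roundings disappear. Then $\mu=\rho(\widehat{A}\widehat{B}^{\ast})$ and $U^{\ast}L^{\ast}\bm{u}=(\mu^{-1}A\oplus B)^{\ast}\bm{u}$, and we recover \eqref{E-known}.

The recurrence for $\mu$ can also be replaced by a single formula when all variables share one grid, as in the purely integer problem.

\begin{corollary}
If $G_{1}=\cdots=G_{n}=G$ and \eqref{P-grid} is feasible, then
$$
\mu=\min_{a}\ a\bigl\lceil\rho\bigl(\lceil a^{-1}\widehat{A}\rceil\lceil\widehat{B}\rceil^{\ast}\bigr)\bigr\rceil,
$$
where $a$ runs over the nonzero entries of $\widehat{A}$, and matrices are rounded entrywise.
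\end{corollary}
\begin{proof}
Every objective value in \eqref{P-hom} has the form $az$ with $z\in G$. A value not exceeding $az$ occurs if and only if $(z^{-1}\lceil a^{-1}\widehat{A}\rceil\oplus\lceil\widehat{B}\rceil)\bm{x}\leq\bm{x}$ has a solution in $G^{n+1}$. By \eqref{E-round}, rounding any regular solution gives such a solution. By Lemma~\ref{L-fixed}, a regular solution exists if and only if $z\geq\rho(\lceil a^{-1}\widehat{A}\rceil\lceil\widehat{B}\rceil^{\ast})$.
\end{proof}

Periodic time windows are covered as well. The requirement that $az\leq x_{i}\leq bz$ for some $z\in G$ is expressed by one more variable $z$ and two entries of $B$. Several such requirements on one variable describe, for instance, working hours together with working days.

As an example in $\mathbb{R}_{\max,+}$, let $n=2$ and $\bm{p}=\bm{q}=(0,0)^{T}$, and let $a_{21}=6$ be the only finite entry of $A$. We minimize $\max(6+x_{1}-x_{2},|x_{1}|,|x_{2}|)$ over $\mathbb{R}\times5\mathbb{Z}$. Here $\mu_{3}=2$ is the continuous minimum. The three least elements of $\Theta_{2}$ are $2$, $5/2$ and $3$, with $\tau$ equal to $5$, $5$ and $0$. Hence $\mu=3$. Conditions \eqref{E-u} become $u_{1}=-3$ and $-3\leq u_{2}\leq0$, and yield the unique minimizer $\bm{x}=(-3,0)^{T}$.

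\section{Extension to Arbitrary Grids}

We now work in $\mathbb{R}_{\max,+}$, with all finite data and steps rational and written in binary. Scalar formulas use ordinary arithmetic, and $\lceil a\rceil$ is the usual ceiling. Matrix products and expressions that contain $\oplus$ keep their tropical meaning. Maxima and minima of vectors are taken componentwise.

A set of grids is called \emph{almost nested} if each of its members is incomparable, under inclusion, with at most one other member. An example is $\{\mathbb{R},\alpha\mathbb{Z},\beta\mathbb{Z}\}$ for any $\alpha$ and $\beta$. Any number of variables may lie on each grid.

\subsection{Inequalities with Periodic Terms}

With two incomparable grids, elimination produces inequalities whose constant terms vary periodically, and their solution by iteration may take exponentially many rounds. We accelerate the iteration by precomputed shortcuts, in the spirit of hopsets \cite{Cohen}. Only a few shortcuts need to be stored, because every segment of the periodic pattern has a copy near one of a few positions. This is the idea of string attractors \cite{KP}.

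Fix coprime positive integers $\alpha$ and $\beta$. An \emph{arc function} is the indicator of a possibly empty set $\{a,a+1,\ldots,a'\}+\beta\mathbb{Z}$, specified by its endpoints.

\begin{lemma}\label{L-copy}
Let $\omega(t)=(\chi_{1}(\alpha t),\ldots,\chi_{M}(\alpha t))$, where the $\chi_{e}$ are arc functions. There is a set $\mathcal{B}$ of at most $2M+1$ integers such that, for any integers $t$ and $R\geq0$, some $b\in\mathcal{B}$ and some integer $\sigma$ satisfy
$$
b-R\leq t+\sigma\leq b,
\qquad
\omega(t+\sigma+s)=\omega(t+s),\quad s=0,\ldots,R.
$$
The set $\mathcal{B}$ and the numbers $b$ and $\sigma$ can be found in polynomial time.
\end{lemma}
\begin{proof}
Call a residue $a$ modulo $\beta$ a boundary if $a=0$ or $\chi_{e}(a)\ne\chi_{e}(a-1)$ for some $e$. Let $\mathcal{B}$ consist of those $b$, $0\leq b<\beta$, for which $\alpha b$ is a boundary.

Let $\varepsilon$ be the minimum of $\alpha(t+s-b)\bmod\beta$ over $b\in\mathcal{B}$ and $0\leq s\leq R$. For each $b$, this is an integer linear program in two variables, and such programs are solvable in polynomial time \cite{Lenstra}. Let the minimum be attained at $(b,s_{0})$, and put $\sigma=b-s_{0}-t$. Then $b-R\leq t+\sigma\leq b$ and $\alpha\sigma\equiv-\varepsilon\pmod\beta$.

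By minimality, no residue $\alpha(t+s)-j$ with $0\leq s\leq R$ and $0\leq j<\varepsilon$ is a boundary. Hence $\chi_{e}(\alpha(t+s)-\varepsilon)=\chi_{e}(\alpha(t+s))$ for all $e$.
\end{proof}

Consider a system in the unknown $\bm{y}\in\mathbb{Z}^{m}$ of the form
\begin{equation}\label{E-periodic}
y_{i(e)}\geq f_{e}(y_{j(e)}),
\qquad
f_{e}(t)=t+\delta_{e}+\chi_{e}(\alpha t),
\qquad e=1,\ldots,M,
\end{equation}
with integers $\delta_{e}$ and arc functions $\chi_{e}$. We regard $e$ as an edge from $j(e)$ to $i(e)$ of weight $\delta_{e}$, and assume that every ordered pair of indices is joined by an edge.

Let $F(\bm{y})_{i}$ be the maximum of $y_{i}$ and all $f_{e}(y_{j(e)})$ with $i(e)=i$. Each $f_{e}$ is nondecreasing, since $\chi_{e}$ takes only the values $0$ and $1$. Thus $F$ is monotone, $F(\bm{y})\geq\bm{y}$, and the solutions of \eqref{E-periodic} are the fixed points of $F$.

\begin{lemma}\label{L-fast}
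Given $\bm{y}^{0}\in\mathbb{Z}^{m}$ and an integer $N\geq0$ in binary, one can in polynomial time either establish that \eqref{E-periodic} has no solution, or find a vector $\bm{y}\geq F^{N}(\bm{y}^{0})$ such that $\bm{y}\leq\bm{z}$ for every solution $\bm{z}\geq\bm{y}^{0}$.
\end{lemma}
\begin{proof}
If some cycle has positive weight, there is no solution. Otherwise, let $D_{ik}$ be the greatest weight of a path from $k$ to $i$, with $D_{kk}=0$. Denote by $\langle k,t\rangle$ the vector with components $t+D_{ik}$. The inequalities $D_{ij}+D_{jk}\leq D_{ik}$ give
\begin{equation}\label{E-cone}
F\langle k,t\rangle\leq\langle k,t+1\rangle,
\qquad
\langle j,s\rangle\leq\langle k,t\rangle\quad\text{if } s\leq\langle k,t\rangle_{j}.
\end{equation}

\emph{Truncated iteration.}
Say that $\bm{z}$ is closed under $\bm{w}$ if $\min(F(\bm{z}),\bm{w})\leq\bm{z}$. It is then closed under every smaller vector too. Let $Z_{R}(k,t)$ be the limit of the nondecreasing sequence obtained from $\langle k,t\rangle$ by iterating the map $\bm{y}\mapsto\min(F(\bm{y}),\langle k,t+R\rangle)$. This limit is closed under $\langle k,t+R\rangle$, and by \eqref{E-cone} it is at least $F^{R}\langle k,t\rangle$. We need the following property.
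\begin{itemize}
\item[(a)] If $\bm{z}$ is closed under $\langle k,t+R\rangle$ and $z_{k}\geq t$, then $\bm{z}\geq Z_{R}(k,t)$.
\end{itemize}
Indeed, let $e$ be an edge from $j$ to $i$ on a path of greatest weight from $k$. If $z_{j}\geq t+D_{jk}$, then $z_{i}\geq\min(z_{j}+\delta_{e},t+R+D_{ik})\geq t+D_{ik}$. Hence $\bm{z}\geq\langle k,t\rangle$, and by monotonicity all the iterates stay below $\bm{z}$.

\emph{Shortcuts and jumps.}
For $l\geq0$, put $T_{l}=2^{l+1}m$. A \emph{shortcut} of level $l$ for $(k,t)$ is an integer vector $\bm{v}$ such that
\begin{equation}\label{E-shortcut}
F^{T_{l}}\langle k,t\rangle\leq\bm{v}\leq Z_{2T_{l}}(k,t).
\end{equation}
A \emph{jump} of level $l$ replaces $\bm{y}$ by $\max(\bm{y},\bm{v}^{1},\ldots,\bm{v}^{m})$, where $\bm{v}^{k}$ is a shortcut of level $l$ for some pair $(k,t_{k})$ with $y_{k}-2^{l}<t_{k}\leq y_{k}$. A jump does the work of many iterations.
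\begin{itemize}
\item[(b)] Let $H=2^{l}m$. If $\bm{y}\geq F^{K}(\bm{x})$ for some $\bm{x}\in\mathbb{Z}^{m}$ and $K\geq H$, then a jump of level $l$ takes $\bm{y}$ to a vector not less than $F^{K+H}(\bm{x})$.
\end{itemize}
To see this, write $\bm{x}^{a}=F^{a}(\bm{x})$, and say that $i$ grows in round $a$ if $x_{i}^{a}>x_{i}^{a-1}$. It suffices to consider an index $i$ that grows in one of the rounds $K+1,\ldots,K+H$. Let $c$ be the last such round.

If an index grows in round $a\geq2$, its new value is $f_{e}(x_{j}^{a-1})$ for an edge $e$ from some $j$. This $j$ must have grown in round $a-1$, since otherwise the value would have been reached earlier. Going backward, we obtain a walk $i_{1},\ldots,i_{c}=i$ in which $i_{a}$ grows in round $a$, and each value $x_{i_{a}}^{a}$ with $a\geq2$ is the image of the preceding one under the function of an edge.

Some index $k$ occurs at least $2^{l}$ times among $i_{K-H+1},\ldots,i_{K}$. Let $i_{a}$ be the first of these occurrences. Then $y_{k}\geq x_{k}^{K}\geq x_{k}^{a}+2^{l}-1$, and so $t_{k}\geq x_{k}^{a}$. The rest of the walk has $c-a<2H=T_{l}$ edges. Following it from $\langle k,t_{k}\rangle$, we get $v_{i}^{k}\geq x_{i}^{c}=x_{i}^{K+H}$, which proves (b).

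\emph{Tables.}
For each $k$, let $\mathcal{B}_{k}$ be the set given by Lemma~\ref{L-copy} for
$$
\omega_{k}(t)=\bigl(\chi_{e}(\alpha t+\alpha D_{j(e)k})\bigr)_{e=1}^{M}.
$$
The \emph{table} of level $l$ holds one shortcut of that level for each pair $(k,b+2^{l}s)$ with $b\in\mathcal{B}_{k}$ and $s=-4m,\ldots,1$. We show that the table allows a jump from any $\bm{y}$ to be made in polynomial time.

Apply Lemma~\ref{L-copy} to $\omega_{k}$ with $t=y_{k}-2^{l}$ and $R=2^{l}+2T_{l}=(4m+1)2^{l}$. Then $b-4m2^{l}\leq y_{k}+\sigma\leq b+2^{l}$. Hence the table contains a pair $(k,t_{k}+\sigma)$ with $y_{k}-2^{l}<t_{k}\leq y_{k}$.

The iterations that define the bounds \eqref{E-shortcut} for $(k,t_{k})$ stay between $\langle k,t_{k}\rangle$ and $\langle k,t_{k}+2T_{l}\rangle$. They involve the arc functions only through $\omega_{k}(t_{k}),\ldots,\omega_{k}(t_{k}+2T_{l})$, and these values are unchanged by the shift $\sigma$. Subtracting $\sigma$ from all components of the stored shortcut therefore gives a shortcut for $(k,t_{k})$.

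\emph{Construction of the tables.}
At level $0$, we calculate $F^{2m}\langle k,t\rangle$ directly. To obtain a shortcut of level $l+1$ for $(k,t)$, we start with $\bm{y}=F^{m}\langle k,t\rangle$, make jumps of levels $0,1,\ldots,l$, and then two more jumps of level $l$. After each jump, we replace $\bm{y}$ by $\min(\bm{y},\langle k,t+T_{l+1}\rangle)$.

By (b), the successive vectors are not less than $F^{K}\langle k,t\rangle$ for
$$
K=m,\ 2m,\ 4m,\ \ldots,\ 2^{l+1}m,\ 3\cdot2^{l}m,\ 2^{l+2}m=T_{l+1}.
$$
The truncations preserve these bounds by \eqref{E-cone}. This gives the lower bound in \eqref{E-shortcut}.

For the upper bound, put $\bm{z}=Z_{2T_{l+1}}(k,t)$. Initially $\bm{y}\leq\bm{z}$. Suppose this holds before a jump of level $l'\leq l$. For each $j$, we have
$$
t_{j}\leq y_{j}\leq z_{j},
\qquad
t_{j}+2T_{l'}\leq y_{j}+T_{l+1}\leq\langle k,t+2T_{l+1}\rangle_{j}.
$$
By \eqref{E-cone}, the vector $\bm{z}$ is closed under $\langle j,t_{j}+2T_{l'}\rangle$. Property (a) gives $\bm{v}^{j}\leq\bm{z}$, so that $\bm{y}\leq\bm{z}$ after the jump as well.

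\emph{The final run.}
Take the least $l\geq0$ with $T_{l}\geq N$, and build the tables up to level $l$. Starting with $F^{m}(\bm{y}^{0})$, make jumps of levels $0,\ldots,l$. By (b), the result is at least $F^{N}(\bm{y}^{0})$. A solution $\bm{z}\geq\bm{y}^{0}$ is closed under every vector, and so by (a) it stays above the result of each jump.

There are $l+1$ tables with $O(m^{2}M)$ entries each, and an entry takes $O(l+1)$ jumps. By \eqref{E-shortcut}, all numbers involved have polynomial length.
\end{proof}

\subsection{Linear Inequalities on Almost Nested Grids}

\begin{lemma}\label{L-least}
For almost nested grids, a matrix $C$ and a regular vector $\bm{u}$, one can in polynomial time find the least solution $\bm{x}\in\bm{G}$ of $C\bm{x}\oplus\bm{u}\leq\bm{x}$, or establish that there is no solution.
\end{lemma}
\begin{proof}
After scaling, all finite data and steps are integers. Rounding a solution down to integers gives a solution, so we may replace the grid $\mathbb{R}$ by $\mathbb{Z}$. The solution set is closed under minima, and hence has a least element if it is nonempty.

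Let $\Pi$ be the product of the steps, and let $V$ bound $\Pi$ and the absolute values of the finite data. List $\max_{i}u_{i}$ and the larger components of the least solution in increasing order. No gap in this list exceeds $2V$, since otherwise we could subtract $\Pi$ from all components above the gap. The least solution therefore satisfies
\begin{equation}\label{E-size}
|x_{i}|\leq(2n+1)V.
\end{equation}
Consequently, we may replace the entries $-\infty$ of $C$ by $-(4n+2)V$. From now on, $C$ is finite and $V$ is enlarged accordingly.

Suppose first that there are at most two steps, $\alpha\geq\beta$. Dividing by their greatest common divisor and rounding the data up, we make them coprime. Let $J$ be the set of indices with step $\alpha$, and $K$ the set of the other indices. Write $x_{j}=\alpha y_{j}$ for $j\in J$.

Round the block $C_{KK}$ up to multiples of $\beta$. If the result has a cycle of positive weight, there is no solution. Otherwise, let $(s_{kl})$ be its star. For given $\bm{y}$, the least $\bm{x}_{K}$ that satisfies the rows in $K$ is
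$$
x_{k}=\max_{l\in K}\Bigl(s_{kl}+\beta\max\Bigl(\lceil u_{l}/\beta\rceil,\ \max_{j\in J}\lceil(c_{lj}+\alpha y_{j})/\beta\rceil\Bigr)\Bigr).
$$
After substitution, the rows in $J$ become a constant bound $\bm{y}\geq\bm{y}^{0}$, the inequalities $y_{i}\geq y_{j}+\lceil c_{ij}/\alpha\rceil$, and, for all $i,j\in J$ and $k,l\in K$, the inequalities
$$
y_{i}\geq y_{j}+\lceil(c+\eta)/\alpha\rceil,
\qquad
c=c_{ik}+s_{kl}+c_{lj},
\quad
\eta=(-c_{lj}-\alpha y_{j})\bmod\beta.
$$
Since $0\leq\eta<\alpha$, the last ceiling equals $\lceil c/\alpha\rceil+1$ if $\eta>\alpha\lceil c/\alpha\rceil-c$, and $\lceil c/\alpha\rceil$ otherwise. The system thus has the form \eqref{E-periodic}.

If it has a solution above $\bm{y}^{0}$, then by \eqref{E-size} the iteration of $F$ from $\bm{y}^{0}$ reaches the least one within $N=\sum_{i}((2n+1)V+|y_{i}^{0}|)$ rounds. Lemma~\ref{L-fast} then returns exactly this solution. It is therefore enough to test whether the returned vector is a solution.

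In the general case, let $\beta$ be the smallest step. Let $\alpha$ be the step whose grid is incomparable with $\beta\mathbb{Z}$, or $\alpha=\beta$ if there is none. Any other step has a grid comparable with both of these. It is thus a multiple of $\beta$, and also of $\alpha$, since otherwise $\beta$ would properly divide $\alpha$.

Now let $K$ be the set of indices with step $\alpha$ or $\beta$, and $J$ the set of the other indices. If $C_{KK}\bm{x}_{K}\leq\bm{x}_{K}$ has no solution on the grids, we stop. Otherwise, shifts by multiples of $\Pi$ give solutions above any vector $\bm{v}$, and the least one, $P_{K}(\bm{v})$, is found as above. The map $P_{K}$ preserves maxima, because the solutions are closed under maxima. It also commutes with shifts by common multiples of $\alpha$ and $\beta$, and hence with shifts by $x_{j}$ for $j\in J$.

For given $\bm{x}_{J}$, the least $\bm{x}_{K}$ that satisfies the rows in $K$ is therefore $P_{K}(\bm{u}_{K})\oplus S\bm{x}_{J}$, where $S$ is obtained by applying $P_{K}$ to the columns of $C_{KJ}$. It remains to solve
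$$
(C_{JJ}\oplus C_{JK}S)\bm{x}_{J}\oplus\bm{u}_{J}\oplus C_{JK}P_{K}(\bm{u}_{K})\leq\bm{x}_{J},
$$
which is a problem of the same kind with fewer variables. There are at most $n$ such reductions. By \eqref{E-size}, each multiplies $V$ by at most $2n+2$, so the numbers keep polynomial length.
\end{proof}

\subsection{The Boundary of Polynomial Solvability}

\begin{theorem}\label{T-dichotomy}
For problem \eqref{P-grid} in $\mathbb{R}_{\max,+}$ with rational data, the following statements hold.
\begin{enumerate}
\item If the grids are almost nested, feasibility is decided in polynomial time. For a feasible problem, the minimum $\mu$ is attained and is found, with a minimizer, in polynomial time. If in addition $\bm{q}$ is regular, the minimizers are exactly the vectors $P(\bm{u})$ for regular $\bm{u}$ such that
$$
\mu^{-1}\bm{p}\oplus\bm{g}\leq\bm{u}\leq\bar{\bm{x}}.
$$
Here $\bar{\bm{x}}$ is the greatest minimizer, and $P(\bm{u})$ is the least solution in $\bm{G}$ of $(\mu^{-1}A\oplus B)\bm{x}\oplus\bm{u}\leq\bm{x}$. Both $\bar{\bm{x}}$ and, for rational $\bm{u}$, $P(\bm{u})$ are found in polynomial time.
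\item Consider the problems with three grids, one of which is incomparable with the other two. Feasibility is NP-hard both when these two are required to be comparable and when they are required to be incomparable. In both cases, it is also NP-hard to decide whether $\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\leq0$ for some $\bm{x}\in\bm{G}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first statement, scale the data and steps to integers. Let $\Pi$ be the product of the nonzero steps, and pass to \eqref{P-hom} with $G_{n+1}=\Pi\mathbb{Z}$. The grids remain almost nested, and any solution of a homogeneous inequality can be made nonnegative by a shift. Lemma~\ref{L-least} thus decides feasibility and gives a feasible vector. Applied to $\theta^{-1}\widehat{A}\oplus\widehat{B}$, it finds a feasible vector of value at most $\theta$ whenever there is one.

Apply Lemma~\ref{L-fixed} to any feasible vector, with $J$ the set of indices whose grid is not $\mathbb{R}$. The resulting $\theta$ is an integer multiple of $1/(n+1)!$ that lies between $\rho(\widehat{A})$ and the value of this vector. Moreover, some feasible vector has value at most $\theta$. Hence the minimum exists and is such a multiple. Bisection finds it with polynomially many tests.

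For regular $\bm{q}$, the minimizers are the solutions in $\bm{G}$ of $(\mu^{-1}A\oplus B)\bm{x}\leq\bm{x}$ that lie between $\mu^{-1}\bm{p}\oplus\bm{g}$ and $(\mu^{-1}\bm{q}^{-}\oplus\bm{h}^{-})^{-}$. Lemma~\ref{L-least}, applied to $-\bm{x}$ and the transposed matrix, gives the greatest solution $\bar{\bm{x}}$ below the upper bound. The vector $P(\bm{u})$ exists for every real $\bm{u}$, since the solutions above $\bm{u}$ form a nonempty closed set that is closed under minima. If $\bm{u}$ is within the stated bounds, then $\bm{u}\leq P(\bm{u})\leq\bar{\bm{x}}$, so $P(\bm{u})$ is a minimizer. Conversely, every minimizer $\bm{x}$ is within these bounds and equals $P(\bm{x})$.

For the second statement, we use the NP-complete subset sum problem \cite{GJ}. Given positive integers $w_{1},\ldots,w_{m}$ and $w_{0}\leq w_{1}+\cdots+w_{m}$, it asks whether $w_{0}$ is the sum of a subfamily of $w_{1},\ldots,w_{m}$. The number
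$$
Q=1+(w_{1}+\cdots+w_{m})w_{1}\cdots w_{m}
$$
exceeds every such sum and is coprime to $w_{1},\ldots,w_{m}$.

We construct a continued fraction $\gamma=[0;a_{1},\ldots,a_{m+1}]$ with convergents $l_{i}/k_{i}$, where $k_{-1}=0$, $k_{0}=1$ and $k_{i}=a_{i}k_{i-1}+k_{i-2}$. For $i=1,\ldots,m$ in turn, we choose $a_{i}$ with $8\leq a_{i}<Q+8$ so that
$$
k_{i}\equiv w_{i}\pmod Q.
$$
This is possible because $k_{i-1}$ is invertible modulo $Q$. We put $a_{m+1}=Q+8$ and write $\gamma=l/k$ in lowest terms. Then $k=k_{m+1}>Q$ and $l>1$, and all numbers have polynomial length.

Let $\|\cdot\|$ denote the distance to the nearest integer. The standard bound $|\gamma-l_{i}/k_{i}|\leq1/(k_{i}k_{i+1})$, the inequality $k_{i+1}\geq8k_{i}$, and the coprimality of $l_{i}$ and $k_{i}$ give, for $i\leq m$,
\begin{equation}\label{E-cf}
\|\gamma k_{i}\|\leq\frac{1}{8k_{i}},
\qquad
\|\gamma t\|\geq\frac{1}{k_{i}}-\frac{1}{8k_{i}}>\frac{1}{2k_{i}},
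\quad t=1,\ldots,k_{i}-1.
\end{equation}

Let $Q'$ be either $Q$ or $Q+1/(6k)$. Take variables $y_{1},\ldots,y_{m+1}\in\mathbb{Z}$, $z_{1},\ldots,z_{m}\in\gamma^{-1}\mathbb{Z}$ and $v\in Q'\mathbb{Z}$, subject to
\begin{gather*}
y_{m+1}=0,
\qquad
0\leq y_{i}-y_{i+1}\leq k_{i},
\qquad
|y_{i}-z_{i}|\leq\frac{1}{4\gamma k_{i}},
\quad i=1,\ldots,m,
\\
|y_{1}-w_{0}-v|\leq1/3.
\end{gather*}
These are bounds on variables and on their differences. They can be written as the constraints of \eqref{P-grid}, and equally as an inequality $\bm{x}^{-}A\bm{x}\oplus\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}\leq0$.

A suitable $z_{i}$ exists if and only if $\|\gamma y_{i}\|\leq1/(4k_{i})$. These conditions imply $\|\gamma(y_{i}-y_{i+1})\|\leq1/(2k_{i})$, and so $y_{i}-y_{i+1}\in\{0,k_{i}\}$ by \eqref{E-cf}. Conversely, any such choice of the differences gives
$$
\|\gamma y_{i}\|\leq\sum_{j=i}^{m}\frac{1}{8k_{j}}\leq\frac{1}{7k_{i}}.
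$$
The first line of constraints thus allows $y_{1}$ to be precisely the sums of subfamilies of $k_{1},\ldots,k_{m}$. In particular, $|y_{1}-w_{0}|<k$.

If $v=sQ'$ satisfies the last constraint, then $|s|\leq k$ and $|v-sQ|\leq1/6$, which forces $y_{1}-w_{0}=sQ$. Conversely, if $y_{1}-w_{0}=sQ$, then $|s|\leq k$, and $v=sQ'$ satisfies the constraint. The system is therefore solvable if and only if the sum of some subfamily of $w_{1},\ldots,w_{m}$ is congruent to $w_{0}$ modulo $Q$. By the choice of $Q$, such a sum equals $w_{0}$.

It remains to check the inclusions. Since $l>1$, $k>Q$ and $\gcd(l,k)=1$, the grid $\gamma^{-1}\mathbb{Z}$ is incomparable with both $\mathbb{Z}$ and $Q\mathbb{Z}\subset\mathbb{Z}$. This gives the first pattern. The number $Q'=(6kQ+1)/(6k)$ exceeds $1$ and is not an integer. In the ratio $Q'\gamma=(6kQ+1)l/(6k^{2})$, the numerator is coprime to $k$ and the denominator is coprime to $6kQ+1$. Neither the ratio nor its inverse is thus an integer, and the three grids are pairwise incomparable.
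\end{proof}

Every set of grids that is not almost nested contains one of these two patterns, and we arrive at a dichotomy.

\begin{corollary}
Let $\mathcal{P}$ be a class of finite partial orders that is closed under isomorphism and under restriction to subsets. Consider the problems \eqref{P-grid} whose grids, ordered by inclusion, form a member of $\mathcal{P}$. They are solvable in polynomial time if, in every member of $\mathcal{P}$, each element is incomparable with at most one other. Otherwise, they are NP-hard.
\end{corollary}

Finally, we note that the two-sided constraints of \cite{PSW} make feasibility NP-hard even on nested grids. Indeed, let the binary digits of $x\in\mathbb{Z}$ encode a truth assignment. For each literal ``digit $i$ equals $\varepsilon$'', take variables $y\in\mathbb{Z}$ and $z\in2^{i+1}\mathbb{Z}$ with $y\leq x$ and $0\leq y-z-\varepsilon2^{i}\leq2^{i}-1$. These conditions can always be met, and they allow $y=x$ exactly when the literal is true. A clause of three literals is then expressed by the two-sided inequality $x\leq y\oplus y'\oplus y''$.

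\section{Conclusion}

The complete solution of the extremal problem of \cite{K12,K15,K17} has been extended to variables on nested grids. The matrix star is replaced by two triangular factors with a rounding between them, and the minimum is given by a recurrence whose length does not depend on the steps. For rational max-plus data, polynomial solvability extends to almost nested grids and, unless $\mathrm{P}=\mathrm{NP}$, to no larger class of inclusion patterns that is closed under restriction.

For two incomparable grids, the solution obtained is an algorithm rather than a formula. A closed form in terms of the continued fraction of the ratio of the steps, and a treatment of irrational ratios, are left for further study.

\begin{thebibliography}{99}

\bibitem{Baccelli}
F.~Baccelli, G.~Cohen, G.~J. Olsder, and J.-P. Quadrat, \emph{Synchronization and Linearity}, Wiley, 1992.

\bibitem{Butkovic}
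P.~Butkovi\v{c}, \emph{Max-linear Systems: Theory and Algorithms}, Springer, 2010.

\bibitem{K12}
N.~Krivulin, A complete closed-form solution to a tropical extremal problem, in \emph{Advances in Computer Science}, WSEAS Press, 2012, 146--151. arXiv:1210.3658.

\bibitem{K15}
N.~Krivulin, Extremal properties of tropical eigenvalues and solutions to tropical optimization problems, \emph{Linear Algebra Appl.} 468 (2015), 211--232. arXiv:1311.0442.

\bibitem{K17}
N.~Krivulin, Direct solution to constrained tropical optimization problems with application to project scheduling, \emph{Comput. Manag. Sci.} 14 (2017), 91--113. arXiv:1501.07591.

\bibitem{PSW}
J.~Parsons, S.~Sergeev, and H.~Wang, Tropical pseudolinear and pseudoquadratic optimization as parametric mean-payoff games, arXiv:2009.12930.

\bibitem{BM13}
P.~Butkovi\v{c} and M.~MacCaig, On integer eigenvectors and subeigenvectors in the max-plus algebra, \emph{Linear Algebra Appl.} 438 (2013), 3408--3424.

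\bibitem{BM14}
P.~Butkovi\v{c} and M.~MacCaig, On the integer max-linear programming problem, \emph{Discrete Appl. Math.} 162 (2014), 128--141.

\bibitem{LS}
C.~E. Leiserson and J.~B. Saxe, A mixed-integer linear programming problem which is efficiently solvable, \emph{J. Algorithms} 9 (1988), 114--128.

\bibitem{Lagarias}
J.~C. Lagarias, The computational complexity of simultaneous Diophantine approximation problems, \emph{SIAM J. Comput.} 14 (1985), 196--209.

\bibitem{DJK}
M.~A. Deppert, K.~Jansen, and K.-M. Klein, Fuzzy simultaneous congruences, arXiv:2002.07746.

\bibitem{SDBM}
A.~Pitchanathan, A.~Cohen, O.~Zinenko, and T.~Grosser, Strided difference bound matrices, arXiv:2405.11244.

\bibitem{HN}
D.~S. Hochbaum and J.~Naor, Simple and fast algorithms for linear and integer programs with two variables per inequality, \emph{SIAM J. Comput.} 23 (1994), 1179--1192.

\bibitem{Carre}
B.~A. Carr\'e, An algebra for network routing problems, \emph{J. Inst. Math. Appl.} 7 (1971), 273--294.

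\bibitem{Cohen}
E.~Cohen, Polylog-time and near-linear work approximation scheme for undirected shortest paths, \emph{J. ACM} 47 (2000), 132--166.

\bibitem{KP}
D.~Kempa and N.~Prezza, At the roots of dictionary compression: string attractors, in \emph{Proc. 50th ACM STOC}, 2018, 827--840.

\bibitem{Lenstra}
H.~W. Lenstra, Jr., Integer programming with a fixed number of variables, \emph{Math. Oper. Res.} 8 (1983), 538--548.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}, Freeman, 1979.

\end{thebibliography}

\end{document}
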